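# A Sharp Threshold for Nonparametric Inference on Trees from Pairwise Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel belief propagation learns a tree graphical model from a separate sample for each edge, and never needs to see all the variables together. We determine exactly how fast the canonical correlations of the edges must decay for such data to permit consistent inference. If they are assumed $p$-summable and the tree has maximum degree $d\ge2$, then all beliefs can be learned if and only if $p\le 2d/(d-1)$. We give the corresponding necessary and sufficient condition for each query, with exponents that may vary between edges. When it holds, belief propagation with partition kernels is strongly consistent, with no smoothness assumption and even if no edge has a density. When it fails, no estimator is consistent, even one that knows the joint law of the evidence. In particular, universal consistency is impossible on a chain of three nodes.

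## 1 Introduction

A graphical model allows local data to answer global questions. On a tree, the laws of neighboring pairs determine the joint law. One can therefore hope to predict a variable from several others even though no training example contains them all.

Song et al. (2010) developed this idea for general domains. Their kernel belief propagation (BP) algorithm learns one operator per edge and combines these operators by message passing. They prove consistency under Hilbert-Schmidt conditions that place all messages in prescribed reproducing kernel Hilbert spaces (RKHSs). No assumption of this kind is needed with joint samples, since regression can be done consistently for every distribution (Stone, 1977; Hanneke et al., 2021). This leaves a basic question: does inference from pairwise samples need any assumption, and if so, how much?

We answer this question on the scale of canonical correlations, which does not depend on a choice of kernel, metric or coordinates. Suppose that the canonical correlations of edge $e$ are $p_e$-summable. Here $p_e=2$ is the Hilbert-Schmidt case, and $p_e=\infty$ imposes nothing. Give the edge the weight $2/p_e$, and discard observed nodes that are separated from the query by other observed nodes. Our main result, Theorem 3, states that consistent inference is possible if and only if *every $k$ of the remaining observed nodes span a subtree of weight at least $k-1$*.

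The positive half reaches models in which the usual likelihood messages do not exist as functions. It rests on an inequality for products of messages, analogous to Young's convolution inequality. The negative half applies to every algorithm, and persists when all pairs of nodes are sampled. We also show that the same condition governs the existence of uniform rates.

## 2 Inference on trees

We first define the learning problem, and then review the guarantees available for it.

### 2.1 Tree models and pairwise samples

Let $\mathcal T=(\mathcal V,\mathcal E)$ be a known tree on $n$ nodes. The variable $X_s$ at node $s$ takes values in an uncountable standard Borel space $\mathcal X_s$, such as $\mathbb R^D$ or a rotation group. A *tree model* is a law of the form

$$\mathbb P(dx)=\mathbb P_r(dx_r)\prod_{t\ne r}\mathbb P(dx_t\mid x_{\pi(t)}),$$

where $r$ is any choice of root and $\pi(t)$ is the parent of $t$. The data consist of $m$ independent draws from each edge marginal $\mathbb P_e$. Different edges are sampled independently.

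A *query* consists of a node $r$ and a nonempty set $\mathcal O\subseteq\mathcal V\setminus r$ of observed nodes. Fix a Borel map $g$ from $\mathcal X_r$ to the unit ball of a separable Hilbert space $\mathcal F$. We require that there be no countable set outside which $g$ is constant. Examples are an injective feature map, and the indicator of $[1/2,1]$ on $[0,1]$. The *belief* is

$$B(x_{\mathcal O})=\mathbb E[g(X_r)\mid X_{\mathcal O}=x_{\mathcal O}].$$

An estimator $\hat B$ is a measurable function of the data and the evidence, with values in the unit ball. Its error is

$$\operatorname{err}(\hat B)=\int\|\hat B-B\|_{\mathcal F}\,d\mathbb P_{\mathcal O}.$$

It is *consistent* on a class of models if $\mathbb E\operatorname{err}(\hat B)\to0$ as $m\to\infty$ for each model in the class. No uniformity is required.

Write $\mathcal T[J]$ for the smallest subtree containing a set $J$ of nodes. Let $\mathcal L$ consist of the observed nodes whose paths to $r$ contain no other observed node, and put $\ell=|\mathcal L|$. By the Markov property, $B$ depends only on $x_{\mathcal L}$. For the algorithm and the upper bounds, we therefore prune the tree to $\mathcal T[\mathcal L\cup r]$. The nodes of $\mathcal L$ are then leaves.

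### 2.2 Learning the messages

Learning a single conditional embedding is well understood. Both consistency without RKHS membership (Park & Muandet, 2020; Tamás & Csáji, 2023) and optimal rates (Li et al., 2022) are known. The analyses of kernel BP and kernel Bayes' rule combine several such estimates under regularity assumptions (Song et al., 2010, 2011; Fukumizu et al., 2013).

Györfi et al. (2023) estimate tree densities consistently in $L^1$ without smoothness, which covers inference in models that have a density. Bresler & Karzand (2020) study learning for prediction in tree Ising models. Li & Luedtke (2023) treat the estimation of finite-dimensional parameters from several partial data sources.

These results do not say when pairwise data cease to be sufficient. The difficulty appears when an edge is singular, as when an image is a function of a camera pose. Its message may then be a singular measure, and BP must multiply several such messages that were learned separately.

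## 3 Correlation operators

For an edge $e=(s,t)$, define

$$V_{st}:L^2(\mathbb P_t)\to L^2(\mathbb P_s),\qquad V_{st}f=\mathbb E[f(X_t)\mid X_s].$$

Reversing the edge gives the adjoint, so we write $V_e$ when the direction is immaterial or clear. If $V_e$ is compact, its singular values $1=\rho_0\ge\rho_1\ge\cdots$ are the *canonical correlations* of the edge. For bounded kernels whose RKHSs are dense in $L^2$, they are also the singular values of the normalized covariance operator $\mathcal C_{ss}^{-1/2}\mathcal C_{st}\mathcal C_{tt}^{-1/2}$, formed from uncentered covariances (see Fukumizu et al., 2008).

The Schatten norm is $\|V_e\|_p=(\sum_k\rho_k^p)^{1/p}$, taken to be infinite for noncompact operators. We write $\|\cdot\|_\infty$ for the operator norm. Given exponents $p_e\in[2,\infty]$, let

$$\mathcal M(p)=\{\text{tree models with }\|V_e\|_{p_e}<\infty\text{ for all }e\},\qquad \alpha_e=2/p_e .$$

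We say that an edge *has a density* if $\mathbb P_e\ll\mathbb P_s\otimes\mathbb P_t$. The condition $\|V_e\|_2<\infty$ means that this density exists and is square integrable. Every larger exponent admits singular edges. For kernels as above, the assumptions of Song et al. (2010) imply $\|V_e\|_2<\infty$ on the edge at each observed leaf.

The condition that will govern inference is

$$\sum_{e\in\mathcal T[J]}\alpha_e\ \ge\ |J|-1\qquad\text{for every nonempty }J\subseteq\mathcal L. \tag{C}$$

To see where it comes from, let all variables lie in an abelian group of order $N$, with independent increments along the edges. An increment supported on a random set of slightly more than $N^{\alpha_e}$ points has bounded $p_e$-norm as $N$ grows. The vector $X_J$ then takes at most about $N^{1+\sum\alpha_e}$ of its $N^{|J|}$ possible values. If (C) fails, the evidence can thus be confined to a thin set. We will show that this is the only obstruction, with no group structure assumed.

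## 4 Messages as operators

In this section all domains are finite, and states of probability zero are removed. Our bounds do not depend on the domain sizes, which will allow us to pass to general domains in Section 5. All theorems are proved in the appendix.

### 4.1 Products of messages

A message to node $s$ depends on $x_s$ and on the evidence behind it. We regard it as a map $M:\mathcal X_s\to H$, where $H$ is a finite-dimensional Hilbert space of functions of the evidence. We identify $M$ with the operator $f\mapsto\langle M(\cdot),f\rangle$ from $H$ to $L^2(\mathbb P_s)$. For an *index* $\sigma\in[0,1]$, set

$$[M]_\sigma=\|M\|_{2/(1-\sigma)}.$$

Passing a message along an edge composes it with an operator $A$. By Hölder's inequality, this lowers the index:

$$[AM]_{(\sigma-\alpha_e)_+}\le\|A\|_{p_e}[M]_\sigma. \tag{1}$$

The product of two messages is $(M_1\odot M_2)(x)=M_1(x)\otimes M_2(x)$. Our first theorem shows that indices add under products, once a small set of states is discarded.

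**Theorem 1** *Let $\sigma_1,\sigma_2\ge0$ with $\sigma_1+\sigma_2\le1$, and let $\eta>0$. For any messages $M_1,M_2$ to node $s$, there is a set $S\subseteq\mathcal X_s$ with $\mathbb P_s(S)\ge1-2\eta$ such that*

$$[\mathbf 1_S\,M_1\odot M_2]_{\sigma_1+\sigma_2}\le\eta^{-1/2}[M_1]_{\sigma_1}[M_2]_{\sigma_2}.$$

### 4.2 Stability of beliefs

Choose $o\in\mathcal L$ and direct $\mathcal T[\mathcal L]$ towards $o$. The indices then obey their own recursion:

$$\sigma_t=1\quad(t\in\mathcal L\setminus o),\qquad \sigma_t=\sum_{u\to t}(\sigma_u-\alpha_{ut})_+\quad\text{otherwise}. \tag{2}$$

By induction, $\sigma_t$ is the maximum of $|J|-\sum_{e\in\mathcal T[J\cup t]}\alpha_e$ over all sets $J\subseteq\mathcal L\setminus o$ at or behind $t$, including the empty set. Hence (C) is equivalent to

$$\sigma_t\le1\ \text{ for all }t,\qquad\sigma_o=0. \tag{3}$$

In particular, (C) can be checked in linear time.

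Let $\mu=\bigotimes_{t\in\mathcal L}\mathbb P_t$. Define $q^1=d\mathbb P_{\mathcal L}/d\mu$ and the unnormalized belief $q^g=Bq^1$. Put $\kappa=\min(1,2/\ell)$.

**Theorem 2** *Assume (C). Let $\mathbb P$ and $\tilde{\mathbb P}$ be tree models on finite domains. Suppose they have the same node marginals, and the same edge marginals except on one edge $e$. Then, for any function $g$ with $\|g\|_{\mathcal F}\le1$,*

$$\|q^g-\tilde q^g\|_{L^1(\mu)}\le4\ell\Big(\|V_e-\tilde V_e\|_{p_e}\prod_{f\ne e}\|V_f\|_{p_f}\Big)^{\kappa}.$$

An edge with $p_f=\infty$ contributes the factor one, so any number of unrestricted edges can be present at no cost.

## 5 BP with partition kernels

We return to general domains. On each $\mathcal X_s$, fix nested Borel partitions that generate the Borel sets and have at most $2^j$ cells at level $j$. Write $[x]$ for the cell containing $x$. We choose $j=j(m)$ so that $j\to\infty$ and $4^j/m\to0$.

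**Algorithm:** Algorithm 1 is BP on histograms. Up to normalization, it is the algorithm of Song et al. (2010) for the kernel $\mathbf 1\{[x]=[x']\}$, with the regularization sent to zero. It does not use the exponents $p_e$. We set $0/0=0$.

> **Algorithm 1** Inference with partition kernels
>
> **In:** Edge samples, root $r$, evidence $x_{\mathcal L}$. **Out:** Belief $\hat B$.
>
> 1. For each $t\ne r$, use the sample of edge $(\pi(t),t)$ to compute the empirical probability $\hat U_t(c,c')$ of $X_t\in c'$ given $X_{\pi(t)}\in c$.
> 2. For $t\in\mathcal L$, set $\hat m_t(c)=\hat U_t(c,[x_t])$.
> 3. For the other $t\ne r$, from the leaves up, set $\hat m_t(c)=\sum_{c'}\hat U_t(c,c')\prod_{u:\pi(u)=t}\hat m_u(c')$.
> 4. Let $x_r^1,\dots,x_r^m$ be the values of $X_r$ in one edge sample, and set $w_i=\prod_{u:\pi(u)=r}\hat m_u([x_r^i])$.
> 5. Return $\hat B=\sum_iw_i\,g(x_r^i)\big/\sum_iw_i$.

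**Consistency:** Our main theorem shows that this algorithm succeeds on $\mathcal M(p)$ whenever any algorithm does.

**Theorem 3** *For every tree, query and choice of exponents $p_e\in[2,\infty]$, the following are equivalent.*

*(a) Condition (C) holds.*

*(b) Algorithm 1 satisfies $\operatorname{err}(\hat B)\to0$ almost surely for every model in $\mathcal M(p)$.*

*(c) Some estimator is consistent on $\mathcal M(p)$.*

*(d) Every model in $\mathcal M(p)$ satisfies $\mathbb P_{\mathcal L}\ll\bigotimes_{t\in\mathcal L}\mathbb P_t$.*

*Under (C), the convergence in (b) still holds if the edges with $p_e=2$ are only assumed to have densities. If (C) fails, no estimator is consistent on $\mathcal M(p)$, even if it is given $\mathbb P_{\mathcal O}$ and an independent sample of size $m$ from every pair of nodes.*

The negative half uses dependence that cancels at a finer scale. At each of infinitely many sample sizes, the data resemble those of a model in which the evidence is informative. A consistent estimator must act on this. In the true model, structure that is still invisible at that sample size removes the information.

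**Sample complexity:** The threshold also appears for uniformly regular models. Let $E_{s,j}$ denote conditional expectation on the level-$j$ cells of $\mathcal X_s$, and put

$$V_{e,j}=E_{s,j}V_{st}E_{t,j}.$$

For finite exponents $p_e$, a constant $C_0\ge2$ and $\gamma>0$, let $\mathcal M_\gamma(p)$ consist of the models with

$$\|V_e\|_{p_e}\le C_0,\qquad\|V_e-V_{e,j}\|_{p_e}\le C_02^{-\gamma j}\quad\text{for all }e,j.$$

**Theorem 4** *If (C) holds, then for every $\gamma>0$, Algorithm 1 with $2^j\asymp m^{1/(2+2\gamma\kappa)}$ satisfies*

$$\sup_{\mathcal M_\gamma(p)}\mathbb E\operatorname{err}(\hat B)=O\big(m^{-\gamma\kappa/(2+2\gamma\kappa)}\big).$$

*If (C) fails, take domains $[0,1]$, dyadic partitions and $g=\mathbf 1_{[1/2,1]}$. Then there is $\gamma>0$ such that, for every $m$,*

$$\inf_{\hat B}\sup_{\mathcal M_\gamma(p)}\mathbb E\operatorname{err}(\hat B)=\tfrac12 .$$

In the second case, no amount of data improves on the constant estimate $1/2$. We do not claim that the exponent in the first case is optimal.

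## 6 Applications

We apply Theorem 3 first to all queries on a given tree, and then to models with unrestricted edges.

### 6.1 Answering every query

Every query can be answered consistently on $\mathcal M(p)$ if and only if

$$\sum_{e\ni s}(1-2/p_e)\le1\qquad\text{at every node }s. \tag{4}$$

For necessity, query $s$ and observe its neighbors. For sufficiency, let $J\subseteq\mathcal L$ with $|J|\ge2$. The tree $\mathcal T[J]$ has $h\ge1$ interior nodes and $|J|+h-1$ edges, each of which meets an interior node. Summing (4) over the interior nodes gives $\sum_{e\in\mathcal T[J]}(1-\alpha_e)\le h$, which is (C).

With a common exponent and maximum degree $d\ge2$, condition (4) becomes

$$p\le\frac{2d}{d-1}.$$

The threshold is $4$ for chains and $3$ for binary trees. The Hilbert-Schmidt value $2$ is the largest exponent that works on all trees.

For example, let the variables be uniform on a $D$-dimensional torus, with neighbors joined by a short rigid link in a uniformly random direction. No edge has a density. The Fourier coefficients of a sphere decay as $|k|^{-(D-1)/2}$, so $\|V_e\|_p<\infty$ for $p>2D/(D-1)$. Algorithm 1 therefore answers every query when $d<D$. It continues to do so after any unknown Borel change of coordinates at each node.

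### 6.2 Unrestricted edges

Taking every $p_e=\infty$ shows that **a universally consistent estimator exists if and only if $\ell=1$**. Retrieval along a chain of languages, as in Song et al. (2010), thus needs no assumption. Predicting the middle of a three-node chain from both ends does need one.

More generally, suppose that specified edges have densities and the others are unrestricted. Consistent inference is then possible exactly when the path between any two nodes of $\mathcal L$ contains a specified edge. Indeed, this is (C) for pairs, and it implies (C) in general because separating $|J|$ nodes of a tree takes at least $|J|-1$ edges.

In a hidden Markov chain, it is therefore enough that all transitions have densities, or that all emissions do. The first case covers camera tracking from noiseless images.

## 7 Conclusion

We have found the exact summability of canonical correlations needed to learn beliefs on a tree from pairwise samples. On one side of the threshold, a simple form of kernel BP is consistent without smoothness or densities. On the other side, every estimator fails on some model, although joint samples would suffice. The lower bound concerns the whole class $\mathcal M(p)$, and further knowledge about a particular model can still help. It remains open whether regularized BP with a fixed Gaussian kernel reaches the threshold.

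---

# Appendix

## A.1 Preliminary results

We use the following standard facts.

**Schatten norms** (Simon, 2005). The norm $\|A\|_p$ is nonincreasing in $p$, and $\|AA'\|_{p''}\le\|A\|_p\|A'\|_{p'}$ when $1/p''=1/p+1/p'\le1$. Suppose that $p<\infty$, that $\|A\|_p<\infty$, and that orthogonal projections $E_j,E_j'$ tend strongly to the identity. Then $\|E_jAE_j'-A\|_p\to0$.

**Schur products** (Horn & Johnson, 1991, Ch. 5). If $K$ is a positive semidefinite matrix, then the entrywise product satisfies $\|K\circ A\|_p\le(\max_xK_{xx})\|A\|_p$ for $1\le p\le\infty$.

**Three lines.** Let a function with values in a finite-dimensional complex normed space be entire and bounded on the strip $0\le\operatorname{Re}z\le1$. If its norm is at most $c$ on both boundary lines, then it is at most $c$ throughout the strip.

**Khintchine's inequality.** The mean of $K$ independent uniform signs has $p$th absolute moment at most $c_pK^{-p/2}$.

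We also need a simple convergence property. Say that $f_j\to f$ *boundedly* if the $f_j$ are uniformly bounded and converge to $f$ in $L^2$. By martingale convergence, $V_{e,j}\to V_e$ strongly. All these operators are contractions on both $L^2$ and $L^\infty$. Hence

$$f_j\to f\text{ boundedly}\quad\Longrightarrow\quad V_{e,j}f_j\to V_ef\text{ boundedly}. \tag{5}$$

Products also preserve bounded convergence. Both statements remain true when one function is $\mathcal F$-valued.

## A.2 Proof of Theorem 1

**Part 1: a bounded factor.** Use the orthonormal basis of $L^2(\mathbb P_s)$ given by normalized indicators of points. Then

$$(M_1\odot M_2)(M_1\odot M_2)^*=K\circ(M_2M_2^*),$$

where $K$ is the Gram matrix of the vectors $M_1(x)$. The Schur product inequality with exponent $1/(1-\sigma)$ gives, for $0\le\sigma\le1$,

$$[M_1\odot M_2]_\sigma\le\max_x\|M_1(x)\|\;[M_2]_\sigma. \tag{6}$$

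The same holds with the factors exchanged, and for complex coordinates.

We may assume $[M_i]_{\sigma_i}=1$. If $\sigma_1=0$, then $\mathbb E\|M_1(X_s)\|^2=1$. Take $S=\{x:\|M_1(x)\|^2\le1/\eta\}$, and apply Markov's inequality and (6). The case $\sigma_2=0$ is symmetric.

**Part 2: interpolation.** Suppose both indices are positive, and put $\sigma=\sigma_1+\sigma_2$ and $p_i=2/(1-\sigma_i)<\infty$. We use an analytic family, as in Stein (1956). In the basis of right singular vectors,

$$M_i(x)=(s_{ik}u_{ik}(x))_k,\qquad s_{ik}>0,\qquad\sum_ks_{ik}^{p_i}=1,$$

where $(u_{ik})_k$ is orthonormal in $L^2(\mathbb P_s)$. The functions $w_i=\sum_ks_{ik}^{p_i}u_{ik}^2$ have mean one. Thus $S=\{w_1\le1/\eta,\ w_2\le1/\eta\}$ has probability at least $1-2\eta$.

For complex $z$, define

$$M_1^z=\big(s_{1k}^{\,p_1(1-\sigma z)/2}u_{1k}\big)_k,\qquad M_2^z=\big(s_{2k}^{\,p_2(1-\sigma(1-z))/2}u_{2k}\big)_k .$$

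If $\operatorname{Re}z=0$, then $\|M_1^z(x)\|^2=w_1(x)$. Moreover, $M_2^z$ has singular values $s_{2k}^{p_2(1-\sigma)/2}$, so $[M_2^z]_\sigma=1$. By (6),

$$[\mathbf 1_SM_1^z\odot M_2^z]_\sigma\le\eta^{-1/2}.$$

The same bound holds for $\operatorname{Re}z=1$, with the factors exchanged. The three lines theorem extends it to $z=\sigma_1/\sigma$, where $M_i^z=M_i$. ∎

## A.3 Proof of Theorem 2

Let $\Delta=\|V_e-\tilde V_e\|_{p_e}\prod_{f\ne e}\|V_f\|_{p_f}$. The left side of the claimed bound is at most $2$, and it vanishes if $\Delta=0$. We may therefore assume $0<\Delta\le1$.

Let $v$ be the node of $\mathcal T[\mathcal L]$ nearest to $r$. By the Markov property, $g(X_r)$ can be replaced in the belief by $g_v(X_v)=\mathbb E[g(X_r)\mid X_v]$.

If $e\notin\mathcal T[\mathcal L]$, the two models agree on $\mathcal T[\mathcal L]$. Since $\|V_f\|_{p_f}\ge\|V_f\|_\infty=1$ for every $f$,

$$\|q^g-\tilde q^g\|_{L^1(\mu)}\le\mathbb E\|g_v-\tilde g_v\|\le\|V_e-\tilde V_e\|_\infty\le\Delta .$$

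This includes the case $\ell=1$.

Now let $e\in\mathcal T[\mathcal L]$, so that $\ell\ge2$ and $g_v=\tilde g_v$. Set $A_e=V_e-\tilde V_e$, and $A_f=V_f$ for $f\ne e$. Pass messages towards $o$ as follows.

- Each $t\in\mathcal L\setminus o$ starts with the identity on $L^2(\mathbb P_t)$, for which $[I]_1=1$.
- Along an edge $f$, apply $A_f$ and use (1).
- At an interior node, multiply the incoming messages one at a time. Each time, restrict to the set supplied by Theorem 1.
- At $v$, also multiply by $g_v$. By (6), this does not increase the norm.

The indices follow (2). By (3), each use of Theorem 1 is permitted, and the final message $M$ has index zero. The theorem is used $\ell-2$ times, so

$$\|M\|_2\le\eta^{-(\ell-2)/2}\Delta .$$

Let $\Omega$ be the event that every interior variable lies in all the sets chosen at its node. Define $q^g_\Omega$ and $\tilde q^g_\Omega$ as before, with $g(X_r)\mathbf 1_\Omega$ in place of $g(X_r)$. For these fixed sets, the recursion is linear in $A_e$. Thus $M$ is the function $q^g_\Omega-\tilde q^g_\Omega$, and $\|M\|_2$ is its $L^2(\mu)$ norm.

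The two models have the same node marginals, so $\Omega$ fails with probability at most $2(\ell-2)\eta$ under each. Consequently

$$\|q^g-\tilde q^g\|_{L^1(\mu)}\le4(\ell-2)\eta+\eta^{-(\ell-2)/2}\Delta .$$

Taking $\eta=\Delta^{2/\ell}$ completes the proof. ∎

## A.4 Proof of Theorem 3

Parts 1 and 2 show that (a) implies (d) and (b). Since the error is bounded, (b) implies (c). Parts 3 to 5 show that (c) and (d) fail when (a) does.

**Part 1: convergence of the discretized beliefs.** The operator $V_{e,j}$ has kernel

$$a_{e,j}(x,x')=\frac{\mathbb P_e([x]\times[x'])}{\mathbb P_s([x])\,\mathbb P_t([x'])}.$$

This is the density of a coupling of $\mathbb P_s$ and $\mathbb P_t$. Any choice of levels for the edges therefore defines a tree model with the original node marginals. Put

$$q_j^g(x_{\mathcal L})=\int g(x_r)\prod_ea_{e,j}\prod_{s\notin\mathcal L}\mathbb P_s(dx_s),$$

and define $q_j^1$ by replacing $g$ with the constant $1$. The following argument applies to both. We claim that $(q_j^g)$ is Cauchy in $L^1(\mu)$.

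Let $\mathcal E_0$ be the set of edges with $p_e<\infty$. For $k\le j$, define $q^g_{k,j}$ using level $k$ on $\mathcal E_0$ and level $j$ elsewhere. We may regard all these models as models on the level-$j$ cells, with $E_{r,j}g$ in place of $g$. Change the edges of $\mathcal E_0$ one at a time and apply Theorem 2. Since projections do not increase Schatten norms,

$$\|q_j^g-q_{k,j}^g\|_{L^1(\mu)}\le4\ell\sum_{e\in\mathcal E_0}\Big(\|V_e-V_{e,k}\|_{p_e}\prod_{f\ne e}\|V_f\|_{p_f}\Big)^\kappa. \tag{7}$$

The right side does not depend on $j$, and it tends to zero as $k\to\infty$.

Now fix $k$. Each $a_{e,k}$ is a finite linear combination of products of indicators. By (C) applied to pairs, every component of the forest obtained by deleting $\mathcal E_0$ contains at most one node of $\mathcal L$. Hence $q^g_{k,j}$ is a fixed finite linear combination of products with one factor per component, each factor being constant or a function of one observed variable.

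Each factor is built from fixed bounded functions by multiplication, integration and the operators $V_{e,j}$. By (5), it converges boundedly as $j\to\infty$. Thus $q^g_{k,j}$ converges in $L^1(\mu)$, and (7) proves the claim.

Call the limits $q^g$ and $q^1$. For bounded functions $f_t$, applying (5) along the whole tree gives

$$\int q_j^g\prod_{t\in\mathcal L}f_t\,d\mu\ \longrightarrow\ \mathbb E\Big[g(X_r)\prod_{t\in\mathcal L}f_t(X_t)\Big].$$

Rectangles determine measures. Therefore $q^1=d\mathbb P_{\mathcal L}/d\mu$ and $q^g=Bq^1$. This proves (d).

Suppose instead that the edges with $p_e=2$ merely have densities. On these edges, $a_{e,j}$ converges in $L^1$ by martingale convergence. Freezing them at a level $k\le j$ changes $q_j^g$ by at most the sum of the distances $\|a_{e,j}-a_{e,k}\|_{L^1}$, which is uniformly small for large $k$. The frozen sequence is the sequence of discretizations of a model in $\mathcal M(p)$, so it is Cauchy. Hence $(q_j^g)$ is again Cauchy, and its limit is identified as above.

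**Part 2: sampling error.** Let $U_t$ be the true transition matrix between cells. Put $G(c)=\mathbb E[g(X_r)\mathbf 1\{X_r\in c\}]$, and let $\hat G$ be its empirical version. Then

$$\mu(c_{\mathcal L})\,q_j^g(c_{\mathcal L})=\sum_{(c_s)_{s\notin\mathcal L}}G(c_r)\prod_{t\ne r}U_t(c_{\pi(t)},c_t).$$

Define $\hat q^g$ by the same formula with $\hat G$ and $\hat U_t$, and define $\hat q^1$ likewise. Algorithm 1 returns $\hat B=\hat q^g/\hat q^1$.

Replace the empirical factors by the true ones, starting at the root and treating parents before children. The factors not yet replaced have row sums at most one, and $\|G(c)\|\le\mathbb P_r(c)$. Replacing the factor of $e=(s,t)$ therefore costs at most

$$\sum_c\mathbb P_s(c)\|\hat U_t(c,\cdot)-U_t(c,\cdot)\|_{\ell^1}\le2\sum_{c,c'}|\hat{\mathbb P}_e(c\times c')-\mathbb P_e(c\times c')|,$$

where $\hat{\mathbb P}_e$ is the empirical law. It follows that

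$$\|\hat q^g-q_j^g\|_{L^1(\mu)}\le\sum_c\|\hat G(c)-G(c)\|+2\sum_e\sum_{c,c'}|\hat{\mathbb P}_e(c\times c')-\mathbb P_e(c\times c')|. \tag{8}$$

By variance bounds and Cauchy-Schwarz, the right side has mean at most $2n2^j/\sqrt m$, which tends to zero. Changing one sample point alters it by at most $6/m$. McDiarmid's inequality and the Borel-Cantelli lemma show that it tends to zero almost surely.

Finally, $q^1(\hat B-B)=\hat B(q^1-\hat q^1)+(\hat q^g-q^g)$ and $\|\hat B\|\le1$. Thus

$$\operatorname{err}(\hat B)\le\|\hat q^1-q^1\|_{L^1(\mu)}+\|\hat q^g-q^g\|_{L^1(\mu)}. \tag{9}$$

Together with Part 1, this proves (b) and its extension to edges with densities.

**Part 3: evidence on a thin set.** Suppose (C) fails, and let $J$ be an inclusion-minimal violating set. Write $\tau=\mathcal T[J]$, and let $|\tau|$ be its number of edges. For a set $F$ of edges, write $\alpha(F)=\sum_{e\in F}\alpha_e$. Put

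$$\delta=|J|-1-\alpha(\tau)>0.$$

Since $J\subseteq\mathcal L$, the leaves of $\tau$ are exactly $J$, and its other nodes are unobserved. The node $v$ of $\tau$ nearest to $r$ is interior, and the path from $v$ to $r$ is unobserved. Choose two edges $e_1,e_2$ of $\tau$ at $v$, and let $J_1,J_2$ be the sets of leaves beyond them.

For a set $F$ of edges of $\tau$, let $c(F)$ count the components of $\tau\setminus F$ that meet $J$. If $c(F)\ge2$, each component meets $J$ in a proper subset. Minimality then gives $\alpha(\tau)-\alpha(F)\ge|J|-c(F)$, that is,

$$\alpha(F)\le c(F)-1-\delta. \tag{10}$$

Let $\Gamma=\mathbb F_2^D$ and $N=2^D$, and fix a nonzero $\zeta\in\Gamma$. Given laws $\lambda_e$ on $\Gamma$, a *block with input* $(b_1,b_2)\in\mathbb F_2^2$ is the following process on $\tau$. Draw $Z_v$ uniformly. Along each edge $e=(s,t)$, directed away from $v$, set $Z_t=Z_s+\xi_e$ with independent $\xi_e\sim\lambda_e$. On the edges $e_a$, $a=1,2$, add $b_a\zeta$ to the increment.

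The next lemma uses random sets with small Fourier coefficients, an idea going back to Salem (1951).

**Lemma 5** *There is $\epsilon>0$ such that, for all large $D$, the laws $\lambda_e$ can be chosen with the following properties.*

*(i) If $p_e<\infty$, then $\sum_{\chi\ne1}|\hat\lambda_e(\chi)|^{p_e}\le N^{-\epsilon}$. The sum is over the nontrivial characters of $\Gamma$, and $\hat\lambda_e(\chi)=\mathbb E\chi(\xi_e)$.*

*(ii) There is a function of $Z_J$ that equals $b_1+b_2$ with probability at least $1-N^{-\epsilon}$, for every input.*

*(iii) For input $(0,0)$, the support $\Sigma$ of $Z_J$ has at most $2^{|\tau|}N^{|J|-\delta/2}$ points.*

**Proof** Put $\omega=\delta/(2|\tau|)$ and $K_e=\lceil N^{\alpha_e+\omega}\rceil$. Let $\lambda_e$ be the empirical law of independent uniform points $y_{e,1},\dots,y_{e,K_e}$ of $\Gamma$, drawn independently for each edge. Then $|\Sigma|\le N\prod_eK_e$, which gives (iii).

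For $\chi\ne1$, the coefficient $\hat\lambda_e(\chi)$ is a mean of $K_e$ independent signs. The sum in (i) therefore has expectation at most $c_{p_e}NK_e^{-p_e/2}\le c_{p_e}N^{-\omega}$.

For input $(0,0)$, let $\phi$ be the probability, given the points $y_{e,k}$, that $Z_J+\zeta\mathbf 1_{J_a}\in\Sigma$ for some $a\in\{1,2\}$. To bound $\mathbb E\phi$, fix the indices $(k_e)$ used to generate $Z_J$. The event requires indices $(k'_e)$ such that the differences $y_{e,k_e}+y_{e,k'_e}$, summed along the paths from $v$ to $J$, give $\zeta\mathbf 1_{J_a}$ modulo constant vectors.

Fix $(k_e')$ and let $F=\{e:k_e'\ne k_e\}$. The differences are independent and uniform on $F$, and zero elsewhere. Their path sums, modulo constants, are uniform on a group of order $N^{c(F)-1}$. Since $\zeta\mathbf 1_{J_a}$ is not constant, the required equality has probability zero if $c(F)=1$, and at most $N^{1-c(F)}$ otherwise.

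For each $F$ there are at most $N^{\alpha(F)+\omega|F|}$ choices of $(k_e')$. By (10),

$$\mathbb E\phi\le2^{|\tau|+1}N^{-\delta/2}.$$

Take $\epsilon=\omega/2$. For large $D$, Markov's inequality gives points for which (i) holds and $\phi\le N^{-\epsilon}$.

For (ii), output $0$ if $Z_J$ lies in $\Sigma\cup(\Sigma+\zeta\mathbf 1_{J_1}+\zeta\mathbf 1_{J_2})$, and output $1$ otherwise. This is always correct when $b_1+b_2=0$. It errs with probability $\phi$ when $b_1+b_2=1$. ∎

**Part 4: a family of models.** Take one block for each $i\ge1$, with $N_i=2^{D_0+i}$ and $D_0$ large. Given their inputs, the blocks are independent. From now on, $Z_s$ denotes the sequence of block values at $s$. Let

$$X_v=\big(Y,\ U,\ (W_i,R_i)_{i\ge1},\ Z_v\big)$$

have independent uniform coordinates, with $Y,W_i\in\mathbb F_2$, $R_i\in\mathbb Z_4$ and $U\in\{0,1\}^{\mathbb N}$. Every other node $s$ of $\tau$ holds $Z_s$. The remaining nodes on the path from $v$ to $r$ hold $Y$. All other nodes are constant.

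The inputs of block $i$ are

$$b_{1,i}=W_i^{(1)}+\mathbf 1\{R_i^{(1)}=1\},\qquad b_{2,i}=W_i^{(2)}+Y+\mathbf 1\{R_i^{(2)}=2\}.$$

Here the superscript $(a)$ denotes the value used by edge $e_a$. Each of $W_1,R_1,W_2,R_2,\dots$ is handled in one of two ways.

- It is *private* if the two edges draw fresh, independent uniform values.
- It is *shared* if both edges use the corresponding coordinate of $X_v$ plus $\theta(U)$. The *table* $\theta$ is a function of finitely many digits of $U$, and each shared variable has its own table.

Let $\mathbb P^i$ be the model in which the variables up to and including $W_i$ in this list are shared, and the later ones are private. In $\mathbb P^\infty$, all are shared.

For any tables, these are tree models in $\mathcal M(p)$. Indeed, each $Z_s$ is uniform, and remains so after the inputs are added. The operator of an edge of $\tau$ is therefore convolution by $\bigotimes_i\lambda_{e,i}$ composed with a contraction. For finite $p_e$, Lemma 5(i) gives

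$$\|V_e\|_{p_e}^{p_e}\le\prod_i(1+N_i^{-\epsilon})<\infty.$$

The edges outside $\tau$ have rank at most two.

The model with all inputs zero belongs to $\mathcal M(p)$ for the same reason. By Lemma 5(iii), its vector $Z_J$ lies in a set of product measure zero. Thus (d) fails.

We next compute the law of the inputs under $\mathbb P^i$ and $\mathbb P^\infty$. Whatever the tables, the shared values are independent, uniform, and independent of $(Y,U,Z_v)$. Given $Y$, the input pairs of different blocks are therefore independent. There are three cases.

- If $W_i$ is private, the pair is uniform given $Y$.
- If $W_i$ and $R_i$ are both shared, then $b_{1,i}+b_{2,i}=Y+\mathbf 1\{R_i^{(1)}\in\{1,2\}\}$. The pair is again uniform given $Y$.
- If $W_i$ is shared and $R_i$ is private, then $b_{1,i}+b_{2,i}=Y$ with probability $(3/4)^2+(1/4)^2=5/8$. The pair is uniform after averaging over $Y$.

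The last case occurs in exactly one block of $\mathbb P^i$, and in none of $\mathbb P^\infty$. Hence the inputs are independent uniform bits in every one of these models, and the joint law of $(Z_s)_{s\in\tau}$ is always the same. In particular, so is $\mathbb P_{\mathcal O}$.

Under $\mathbb P^\infty$, the bit $Y$ is independent of the evidence. Under $\mathbb P^i$, Lemma 5(ii) predicts $Y$ from the evidence with probability at least $5/8-N_i^{-\epsilon}$. Therefore

$$\int\big|\mathbb P^i(Y=1\mid x_{\mathcal O})-\tfrac12\big|\,d\mathbb P_{\mathcal O}\ge\tfrac18-N_i^{-\epsilon}. \tag{11}$$

It remains to place the models on the given domains. There are two distinct points $f_0,f_1\in\mathcal F$ all of whose neighborhoods have uncountable preimages under $g$. Otherwise, separability would make $g$ constant outside a countable set. Put $\beta=\|f_1-f_0\|$ and $\bar f=(f_0+f_1)/2$.

Every standard Borel space has a Borel injection into any uncountable one. Embed the variables by fixed injections, chosen so that $\|g(X_r)-f_Y\|\le\beta/32$ always. By (11), the beliefs in our models satisfy

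$$\|B^\infty-\bar f\|\le\frac{\beta}{32},\qquad\int\|B^i-\bar f\|\,d\mathbb P_{\mathcal O}\ge\frac{3\beta}{32}-\beta N_i^{-\epsilon}. \tag{12}$$

**Part 5: no estimator is consistent.** We hide information in remote digits, as in Shah & Peters (2020), and proceed in stages, as in Adams & Nobel (1998). Suppose that an estimator $\hat B_m$ is consistent at all the models $\mathbb P^i$ and $\mathbb P^\infty$.

Let the table of $W_1$ be zero. Suppose that the numbers of digits read by the tables up to $W_i$ have been fixed. There are then only finitely many possible models $\mathbb P^i$. Choose $m_i\ge i$ so that the expected error at sample size $m_i$ is at most $1/i$ for all of them. Let the tables of $R_i$ and $W_{i+1}$ read the first $L_i$ digits of $U$, where the $L_i$ increase and $2m_i^22^{-L_i}\le1/i$.

Now fill all tables other than that of $W_1$ with independent uniform entries, and draw data of size $m_i$ from $\mathbb P^\infty$. Condition on the tables up to $W_i$.

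The samples of $e_1$ and $e_2$ contain $2m_i$ independent copies of $U$. Except with probability $1/i$, their prefixes of length $L_i$ are distinct. On this event, each later table is read at distinct entries. Given the copies of $X_v$, the resulting values are independent and uniform, exactly as if they were private. The other edge marginals are the same in all our models.

The conditional law of the data is thus within total variation $1/i$ of its law under $\mathbb P^i$. Since $\|\hat B_{m_i}-B^i\|\le2$, averaging over tables and data gives

$$\mathbb E\int\|\hat B_{m_i}-B^i\|\,d\mathbb P_{\mathcal O}\le3/i.$$

By the second inequality in (12),

$$\liminf_i\ \mathbb E\int\|\hat B_{m_i}-\bar f\|\,d\mathbb P_{\mathcal O}\ge3\beta/32 .$$

On the other hand, the estimator is consistent at $\mathbb P^\infty$ for every choice of tables. The first inequality in (12) and the reverse Fatou lemma bound the limit superior of the same quantity by $\beta/32$. This contradiction shows that (c) fails.

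All models used in this argument have the same $\mathbb P_{\mathcal O}$, so knowing it cannot help. Finally, any pair of nodes misses at least one of three disjoint sets: the branch beyond $e_1$, the branch beyond $e_2$, and the path from $v$ to $r$. In the first two cases, a draw of the pair can be simulated from a draw of $e_2$ or $e_1$, respectively, using transitions common to all the models. In the third case, its law is the same in all the models. A consistent estimator using all pairs would therefore yield an estimator using only edges that is consistent on this family, which we have ruled out. ∎

## A.5 Proof of Theorem 4

**Part 1: the rate.** All exponents are finite, so $q^g_{k,j}=q^g_k$ in (7). Letting $j\to\infty$ there bounds the discretization error at each level. Combining this bound with (8) and (9) gives

$$\mathbb E\operatorname{err}(\hat B)\le\frac{4n2^j}{\sqrt m}+8\ell n\big(C_0^{\,n}2^{-\gamma j}\big)^\kappa .$$

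The stated choice of $j$ gives the rate.

**Part 2: the lower bound.** Use a single block from Lemma 5, with $N=2^D$. Let the leading binary digits of $X_v$ be the independent uniform variables $(Y,W,U,Z_v)$, where $Y$ and $W$ are bits and $U\in\{0,1\}^D$. The other nodes of $\tau$ begin with $Z_s$, and the remaining nodes on the path to $r$ begin with $Y$. All other digits of all nodes are independent and uniform. Then $g(X_r)=Y$ almost surely.

For a table $\theta:\{0,1\}^D\to\mathbb F_2$ and a bit $h$, take the inputs

$$b_1=W+\theta(U),\qquad b_2=b_1+Y+h .$$

On $\tau$, Lemma 5(i) gives $\|V_e-V_{e,0}\|_{p_e}\le N^{-\epsilon/p_e}$. Hence $\|V_e\|_{p_e}\le2$ and $\|V_e-V_{e,j}\|_{p_e}\le2N^{-\epsilon/p_e}$ for all $j$. The latter norm vanishes for $j\ge2D+2$. Every other edge operator has rank at most two and equals $V_{e,1}$. These models therefore lie in $\mathcal M_\gamma(p)$ for $\gamma=\epsilon/(3\max_ep_e)$, which does not depend on $D$.

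The law of the evidence depends on neither $\theta$ nor $h$. The beliefs $B_h$ do not depend on $\theta$, and $B_1=1-B_0$. By Lemma 5(ii),

$$\int|B_0-B_1|\,d\mathbb P_{\mathcal O}\ge1-2N^{-\epsilon}.$$

Draw $\theta$ uniformly. Suppose the $2m$ copies of $U$ in the samples of $e_1$ and $e_2$ are distinct. Then, given the copies of $X_v$, the inputs used in those samples are independent uniform bits for either value of $h$. The two laws of the data are thus within total variation $2m^2/N$.

By the triangle inequality on the common part of these laws, every estimator has worst-case expected error at least

$$\tfrac12\big(1-2m^2/N\big)\big(1-2N^{-\epsilon}\big)$$

for all large $D$. Letting $D\to\infty$ gives $1/2$. The constant estimate $1/2$ has error at most $1/2$ in every model, so equality holds. ∎
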